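# A Staircase Law for the First-Order SINR Loss of One-Bit Covariance Beamforming on Large Random Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—A one-bit correlator reduces $L$ snapshots from a $K$-element array to a matrix of sign correlations. For $M$ strong Gaussian interferers and element power $\beta$, Kogan and Appadwedula estimated that beamforming with this matrix adds $(\pi/2-1)\beta M/L$ to the relative loss in signal-to-interference-plus-noise ratio (SINR). We determine how much of this loss any processing of the matrix can remove. The criterion is the local minimax coefficient of $1/L$, with $L\to\infty$ first and then $M\to\infty$, $K=M^{\kappa+o(1)}$. The interferers have comparable powers, and their responses have independent uniform phases. If the only known constraint on the responses is the element power, the constant $\pi/2-1$ is exactly optimal for $1<\kappa<5/2$. For larger arrays the optimal constant is a step function of $\kappa$, with thresholds $5/2,\,3,\,9/2,\,5,\dots$. We find it between all consecutive thresholds. Its large-$\beta$ values are $0.571,\,0.404,\,0.159,\dots$. Knowing the moduli of the responses halves the loss coefficient. Averaged over look vectors, the lower bounds also hold for every well-conditioned phase-only array with inter-element correlations at most $M^{-1/2+o(1)}$.

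**Index Terms**—Adaptive beamforming, one-bit quantization, Van Vleck correction, minimax lower bounds

## I. Introduction

Sign samples are cheap to exchange and multiply, which makes the one-bit sample covariance attractive for large adaptive arrays. Kogan and Appadwedula [1] studied its cost in SINR. Modeling the quantized data by a Gaussian surrogate, they found that finite-sample interference leakage causes a relative loss of about

$$\Big[1+\Big(\frac\pi2-1\Big)\beta\Big]\frac ML .\tag{1}$$

The term $M/L$ is present without quantization. They also observed that the Van Vleck correction [2] gives little improvement once the diagonal load is tuned. This leaves open whether (1) is a property of those beamformers or of the correlator output itself.

We settle this to first order in $1/L$ for large arrays with random phase-only responses and comparable interferer powers. If the only known constraint on the responses is the element power, no function of the one-bit covariance improves on (1), in the local minimax sense, while $M^{1+\epsilon}\le K\le M^{5/2-\epsilon}$. The exponent $5/2$ is sharp. Above it, intermodulation products can be estimated from the same matrix and subtracted, and the optimal constant falls in explicit steps. The proofs use the exact law of the sign data.

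For unquantized data, sample matrix inversion loses about $K/L$ [3], and low-rank processing loses about $M/L$ [4]. Cheng, Chen, and Song [5] introduced the local minimax SINR criterion used here and evaluated it for two unquantized models. Stein, Barbé, and Nossek [6] used the information matrix of pairwise sign products as a lower bound on one-bit Fisher information. Weighted fitting of such products is classical in factor analysis [7]. Our task is to evaluate this information sharply as the dimensions grow. Error rates for quantized covariance and subspace estimation are known [8]–[10], but they do not determine the constant in (1). The idea that about $M^p$ random features synthesize polynomials of degree $p$ comes from Ghorbani et al. [11]. The half-integer thresholds below arise from products of features.

Section II gives the model, and Section III states the theorems. Section IV evaluates the constants and describes their scope, and Section V concludes. The proofs are in the appendices.

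## II. Population Model

As in [1], the signal-free snapshots $z_1,\dots,z_L$ are independent $\mathcal{CN}(0,R)$ vectors with

$$R=I+AA^H,\qquad A=V\Sigma .$$

The entries of $V\in\mathbb C^{K\times M}$ have unit modulus, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_M)$, and each element has power $\beta=1+\sum_m\sigma_m^2$. The correlator outputs

$$\widehat{\widetilde R}=\frac1L\sum_{l=1}^L\tilde z_l\tilde z_l^H,\qquad \tilde z=\frac{\operatorname{sgn}\operatorname{Re}z+j\operatorname{sgn}\operatorname{Re}(-jz)}{\sqrt2}.$$

For a known look vector $v$, the relative SINR loss of a weight $w$ is

$$\ell(w,A)=1-\frac{|w^Hv|^2}{(w^HRw)(v^HR^{-1}v)},\qquad \ell(0,A)=1 .$$

We consider two families of scenes containing $A$.

- The *equal-power* family $\mathcal A_1$ consists of all $K\times M$ matrices whose rows have squared norm $\beta-1$.
- The *phase-only* family $\mathcal A_2$ consists of all $V'\Sigma$ where $V'$ has unit-modulus entries.

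Following [5], define for $t=1,2$

$$\mathcal R_t(A,v)=\lim_{r\to\infty}\liminf_{L\to\infty}\ \inf_{\widehat w}\ \sup_{\substack{A'\in\mathcal A_t\\ \|A'-A\|_F\le r/\sqrt L}}L\,\mathbb E_{A'}\,\ell(\widehat w,A').\tag{2}$$

The infimum is over all functions $\widehat w$ of $\widehat{\widetilde R}$. These include every diagonal loading or eigenvalue shrinkage rule, with or without a Van Vleck correction using the exact element power. Thus $\mathcal R_t/L$ is the smallest first-order loss that can be guaranteed near $A$.

## III. Limits of One-Bit Covariance Processing

Define the thresholds

$$\kappa_n=\begin{cases}n,&n\text{ odd},\\ n+\tfrac12,&n\text{ even},\end{cases}\qquad\text{that is,}\quad 1,\ \tfrac52,\ 3,\ \tfrac92,\ 5,\ \tfrac{13}2,\dots$$

We use the following assumptions.

1. The array grows polynomially: $M\to\infty$ and $K=M^{\kappa+o(1)}$, where $\kappa_n<\kappa<\kappa_{n+1}$ for a fixed $n\ge1$.
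2. The ratio $\max_m\sigma_m/\min_m\sigma_m$ is bounded, and $\beta\ge\beta_0$ for a fixed $\beta_0>1$. The power $\beta$ may grow with $M$ at any rate.
3. The responses are well conditioned: $\lambda_{\min}(V^HV)/K$ is bounded away from zero.
4. The correlations are small: $\max_{k\ne l}|R_{kl}|/\beta\le M^{-1/2+o(1)}$.

The last two are quantitative forms of the separation and small-correlation assumptions of [1].

### A. The Constants

Put $\tau=\sqrt{1-1/\beta}$. Let $\xi,\nu$ be independent standard normal variables, and let $y=\operatorname{sgn}(\tau\xi+\sqrt{1-\tau^2}\,\nu)$. For a polynomial $f$, write $\Theta f=\sqrt{2/\pi}\;\mathbb Ef(\xi/\sqrt\beta)$. Define

$$C_n(\beta)=\min_{f,g}\ \mathbb E\big(yf(\xi)-g(\xi)\big)^2,\tag{3}$$

where $f$ is an even polynomial of degree less than $n$ with $\Theta f=1$, and $g$ is an odd polynomial of degree less than $2n$. The definition also applies at $\beta=\infty$.

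**Proposition 1.** *We have*

$$C_1(\beta)=\frac\pi2-\tau^2,\qquad C_2(\beta)=\frac\pi2-\tau^2-\frac{\tau^6}6 .$$

*Each $C_n$ is positive and continuous on $(1,\infty]$. The sequence $C_n(\infty)$ decreases strictly to zero.*

Note that $C_1(\beta)\beta M/L$ is exactly (1).

### B. Lower Bound

**Theorem 1.** *Let $V$ be any phase-only matrix, and suppose Assumptions 1–4 hold. Let $v$ be a random look vector with $\|v\|^2=K$ and $\mathbb Evv^H=I$, such as a uniformly chosen DFT beam. Then, for $t=1,2$,*

$$\mathbb E_v\,\mathcal R_t(A,v)\ge(1-o(1))\,\frac{C_n(\beta)}t\,\beta M .$$

For example, a uniform linear array with equal-power interferers in $M$ random distinct DFT directions satisfies Assumption 3. By Hoeffding's inequality, it satisfies Assumption 4 with probability tending to one.

### C. Exact Loss on Random Arrays

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the entries of $V$ are independent and uniform on the unit circle. Let $v_0$ be a deterministic look vector with unit-modulus entries. Then, for $t=1,2$,*

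$$\boxed{\ \mathcal R_t(A,v_0)=(1+o_{\mathbb P}(1))\,\frac{C_n(\beta)}{t}\,\beta M\ }\tag{4}$$

*where $o_{\mathbb P}(1)$ tends to zero in probability over $V$.*

The thresholds can be understood as follows. A weighted sum of $K$ sign channels reproduces an odd polynomial of degree $p$ in the interference waveforms with error variance of order $M^p/K$. The correlator supplies time averages of products of two such sums. Multiplying one sum by a single channel gives the term $yf$ in (3). Multiplying two sums gives $g$.

For odd $p$, a product of degree $2p$ becomes available when $K\gg M^p$. For even $p$, the limiter has no component of degree $p$. One must instead multiply two sums of degree $p+1$ and average over a shared coordinate. The error variance is then of order $M^{2p+1}/K^2$, which gives the threshold $p+\frac12$. Appendix D makes this construction precise, and Appendix C shows that nothing else helps.

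## IV. Results

Table I lists the large-$\beta$ constants, obtained by solving the normal equations of (3). For example,

$$C_3(\infty)=\frac\pi2-\frac{149}{120}-\frac{(\pi/2-97/60)^2}{3\pi/2-47/10}.$$

**Table I. Optimal coefficient of $\beta M/L$ as $\beta\to\infty$**

| $n$ | Range of $\kappa$ | Equal-power family | Phase-only family |
|---|---|---|---|
| 1 | $(1,\,5/2)$ | 0.571 | 0.285 |
| 2 | $(5/2,\,3)$ | 0.404 | 0.202 |
| 3 | $(3,\,9/2)$ | 0.159 | 0.080 |
| 4 | $(9/2,\,5)$ | 0.135 | 0.067 |
| 5 | $(5,\,13/2)$ | 0.080 | 0.040 |

The simulations in [1] use $K=512$ with $M=100$ or $32$. The corresponding exponents, $1.35$ and $1.8$, lie on the first step. On that step a better load-selection rule can at most reach (1) in the sense of (2), and exact knowledge of the response moduli gains a factor of two.

The theorems concern the coefficient of $1/L$. They do not say how large $L$ must be, and they exclude $\kappa=\kappa_n$. The attaining rule is a local correction around a nominal scene, as (2) allows. The alternatives in (2) perturb the elements individually, so a beamformer that relies on a calibrated array manifold may do better. Processors that keep individual samples or use the hybrid cross-covariance of [1] have different data and are not covered.

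## V. Conclusion

Under our assumptions and for the equal-power family, the estimate (1) is the first-order limit of the one-bit correlator on random arrays with $M^{1+\epsilon}\le K\le M^{5/2-\epsilon}$. For larger polynomial array sizes, the limit between thresholds is given by (3). The behavior at the thresholds and at finite sample support remains open.

## Appendix A: Reduction to Pair Statistics

We treat complex spaces as real ones with inner product $u\cdot u'=\operatorname{Re}(u^Hu')$. Thus $\mathbb C^M$ has $2M$ real *coordinate vectors*, grouped into $M$ *blocks*. The symbol $\|\cdot\|$ denotes a Hilbert or operator norm. Implied constants depend only on the constants in the assumptions, and not on $\beta$.

Write row $k$ of $A$ as $\sqrt{\beta-1}\,u_k^H$. Then $u_k$ is a unit vector whose $m$th block has modulus $r_m=\sigma_m/\sqrt{\beta-1}\asymp M^{-1/2}$. Element $k$ supplies an in-phase channel $k$ and a quadrature channel $k'$, with $u_{k'}=ju_k$. After scaling, each of the $2K$ channels has the form

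$$\xi_a=u_a\cdot s,\qquad x_a=\tau\xi_a+\sqrt{1-\tau^2}\,\nu_a,\qquad y_a=\operatorname{sgn}x_a,$$

where $s\sim\mathcal N(0,I_{2M})$ and the $\nu_a\sim\mathcal N(0,1)$ are independent. For $a\neq b$, put $\rho_{ab}=\tau^2u_a\cdot u_b$. The arcsine law [2] gives $\mathbb Ey_ay_b=\frac2\pi\arcsin\rho_{ab}$.

Let $\dot A$ be tangent to $\mathcal A_t$, with rows $\sqrt{\beta-1}\,h_k^H$. It moves $u_a$ with velocity $h_a$, where $h_{k'}=jh_k$ and $h_a\cdot u_a=0$. Put $\dot R=\dot AA^H+A\dot A^H$.

Let $Y=(y_ay_b)_{a<b}$ and $\Gamma=\operatorname{Cov}Y$, and let $D\dot A$ be the derivative of $\mathbb EY$ along $\dot A$. Every sign pattern has positive probability, so $\Gamma\succ0$.

A *pair statistic* is a vector-valued affine function $F$ of $Y$. Its coefficients may depend on the nominal $A$. Its *response* is the derivative of $\mathbb EF$ along $\dot A$ with those coefficients held fixed. We write $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$. Linearizing the Van Vleck correction gives a pair statistic $\widehat\Delta$ with response $\dot R$ and entries $O(\beta)$.

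Let $P_v^\perp$ project onto the complex orthogonal complement of $R^{-1/2}v$, and set

$$\mathcal S\dot A=(v^HR^{-1}v)^{-1/2}\,P_v^\perp R^{-1/2}\dot RR^{-1}v .\tag{5}$$

**Lemma 1.** *$\mathcal R_t(A,v)$ is the least variance of a pair statistic whose response is $\mathcal S\dot A$ for all $\dot A$ tangent to $\mathcal A_t$.*

*Proof.* In this proof $K$, $M$, and $\beta$ are fixed. Consider $A'=A+\dot A/\sqrt L+O(1/L)$ with $\|\dot A\|_F\le r$. A weight with nonzero look gain is proportional to

$$R^{-1}v-(v^HR^{-1}v/L)^{1/2}R^{-1/2}\zeta$$

for a unique $\zeta$ in the range of $P_v^\perp$. Other weights have loss one. The optimal weight at $A'$ has $\zeta=\mathcal S\dot A+o(1)$, and $\ell$ is the squared sine of the angle to that weight in the inner product given by $I+A'A'^H$. Hence, for each fixed $B$,

$$\min(L\ell,B)=\min(\|\zeta-\mathcal S\dot A\|^2,B)+o(1)\tag{6}$$

uniformly in $\zeta$ and $\dot A$. Also $L\ell=O(1+\|\zeta\|^2)$.

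For the lower bound, give the beamformer the sample mean $\bar Y$, which determines $\widehat{\widetilde R}$. The vector $Y$ has a fixed finite support, with probabilities bounded below near $A$. The differences of its support points generate a full-rank lattice. On a centered fundamental cell of the dual lattice, the characteristic function is bounded in modulus by $e^{-c\|\omega\|^2}$, uniformly near $A$. Fourier inversion and dominated convergence give the lattice local limit theorem, uniformly in $\dot A$.

Spreading each lattice point uniformly over its cell loses no information. After this spreading, Scheffé's lemma shows that $\sqrt L(\bar Y-\mathbb E_AY)$ converges in total variation to $\mathcal N(D\dot A,\Gamma)$, uniformly in $\dot A$.

In this Gaussian model, an estimator of $\mathcal S\dot A$ may be projected onto the ball of radius $r\|\mathcal S\|$. The truncation in (6) is then inactive for large $B$. As $r\to\infty$, the minimax risk of the Gaussian linear model tends to the Gauss–Markov variance, which is the stated minimum.

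Conversely, take a minimizing $F$ and average it over the substitution $\tilde z\mapsto j\tilde z$. This substitution preserves the law under every scene, so the response is unchanged and the variance does not increase. The result is an affine function of $\tilde z\tilde z^H$. Therefore $\zeta=\sqrt L(\bar F-\mathbb E_AF)$ is a function of $\widehat{\widetilde R}$. It has bounded fourth moments, so (6) shows that it attains $\operatorname{Var}F$. ∎

## Appendix B: Properties of the Constants

Let $H_p$ be the monic Hermite polynomials, and put $\gamma_p=\mathbb E[\operatorname{sgn}(\xi)H_p(\xi)]$. Integration by parts gives $\gamma_{q+1}=\sqrt{2/\pi}\,H_q(0)$, so $\gamma_p\ne0$ exactly when $p$ is odd. Mehler's formula and the derivative of the arcsine law give

$$\mathbb E[y\mid\xi]=\sum_p\frac{\gamma_p\tau^p}{p!}H_p(\xi),\qquad \Theta H_q=\tau^q\gamma_{q+1},\qquad \sum_q\frac{\gamma_{q+1}^2}{q!}x^q=\frac{2/\pi}{\sqrt{1-x^2}} .\tag{7}$$

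*Proof of Proposition 1.* For $n\le2$ we must take $f=1/\gamma_1$. The best $g$ is a truncation of $\mathbb E[y\mid\xi]/\gamma_1$, which gives $C_1$ and $C_2$.

The functions $y\xi^q$ ($q$ even) and $\xi^p$ ($p$ odd) are linearly independent for every $\tau\in(0,1]$, and their Gram matrix is continuous in $\tau$. This proves positivity and continuity. It also shows that the minimizing coefficients are bounded for $\beta\ge\beta_0$.

At $\beta=\infty$ the objective is $\mathbb E[(f-g)(|\xi|)^2]$, with $f(0)$ fixed. Suppose $k$ nonconstant powers are allowed. By Descartes' rule, the minimizer $f-g$ has $k_0\le k$ sign changes on $(0,\infty)$. If $C_{n+1}=C_n$, it is orthogonal to at least $k+1$ distinct powers under the half-normal law. A nonzero combination of $k_0+1$ of those powers vanishes at the $k_0$ points. By Descartes' rule again, it changes sign there and nowhere else on $(0,\infty)$. This contradicts orthogonality.

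Finally, taking $g=0$ gives $C_n(\infty)\le(\sum_{q<n}\gamma_{q+1}^2/q!)^{-1}$, which tends to zero by (7). ∎

From now on write $C_n=C_n(\beta)$. Let $\psi(\xi,y)$ be the minimizing residual in (3), and put $\psi_a=\psi(\xi_a,y_a)$. We have $\mathbb E\psi^2=C_n$. The first-order conditions are

$$\mathbb E[\psi H_p(\xi)]=0\quad(p<2n\text{ odd}),\qquad \mathbb E[\psi yH_q(\xi)]=C_n\tau^q\gamma_{q+1}\quad(q<n\text{ even}).\tag{8}$$

In particular, the odd function $\mathbb E[\psi\mid\xi]$ has no Hermite component below degree $2n+1$.

## Appendix C: Lower Bound Derivation

Choose $\mu=M^{-1/2+o(1)}$ such that $\mu\sqrt M\to\infty$ and $|u_a\cdot u_b|\le\mu$ for distinct channels. Fix an odd integer $N$ with $K^2\mu^N\to0$.

A centered random variable $T$ *represents* an array $\delta=(\delta_{ab})_{a<b}$ if $\mathbb E[Ty_ay_b]=\delta_{ab}$ for all $a<b$. Projecting $T$ onto the span of the centered pair products gives

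$$\delta^T\Gamma^{-1}\delta\le\mathbb ET^2 .$$

Call $\delta$ *negligible* if it has a representer with $\|T\|_{L^2}=o(1)$. We bound the information

$$\mathcal I(\dot A)=(D\dot A)^T\Gamma^{-1}D\dot A$$

by constructing representers.

### A. Gaussian Tools

We use two standard facts about Wiener chaos [12]. Colons denote Wick products.

- The covariance of two Wick products of equal degree is the sum, over matchings between their factors, of the products of the matched covariances.
- Let $X$ and $X'$ be functions of two jointly Gaussian vectors with largest canonical correlation $\varrho$. If $X$ has no chaos component below order $p$, then $|\mathbb EXX'|\le\varrho^p\|X\|_{L^2}\|X'\|_{L^2}$.

Let $\Xi_{ab}(\lambda,\lambda')=\mathbb E[\operatorname{sgn}(x_a+\lambda)\operatorname{sgn}(x_b+\lambda')]$, and let $\partial,\partial'$ denote derivatives at the origin. For centered variables $\zeta_q$ that are jointly Gaussian with the channels, integration by parts gives

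$$\mathbb E\big[{:}\zeta_1\cdots\zeta_p{:}\;y_ay_b\big]=\prod_{q=1}^p\big(\mathbb E[\zeta_qx_a]\,\partial+\mathbb E[\zeta_qx_b]\,\partial'\big)\,\Xi_{ab}.\tag{9}$$

The function $\Xi_{ab}$ is smooth in $\rho_{ab}$ near zero and factors at $\rho_{ab}=0$. Thus

$$\partial^p\partial'^{\,q}\,\Xi_{ab}=\gamma_p\gamma_q+O(\mu).\tag{10}$$

**Lemma 2.** *Every array $\delta$ has a representer of $L^2$ norm $O(\|\delta\|)$.*

*Proof.* Put $T_{ab}={:}x_a^Nx_b^N{:}$. By (9) and (10), the matrix $\mathbb E[T_{ab}\,y_{a'}y_{b'}]$, indexed by pairs, has diagonal entries $\gamma_N^2+O(\mu)$. Its other entries are $O(\mu^N)$, because one of $a,b$ then lies outside $\{a',b'\}$. It therefore equals $\gamma_N^2I+o(1)$ in operator norm.

By the matching formula, the Gram matrix of the $T_{ab}$ has bounded diagonal and off-diagonal entries $O(\mu^N)$, so it has bounded norm. Solving for a linear combination of the $T_{ab}$ proves the claim. ∎

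### B. Moving One Channel

**Lemma 3.** *Fix a channel $i$ and a unit vector $e\perp u_i$ with $|e\cdot u_b|\le\mu$ for all $b$. Let $\delta$ be the derivative of $\mathbb EY$ when $u_i$ alone moves with velocity $e$. Then $\delta$ has a representer within $o(1)$ in $L^2$ of*

$$T_0=\frac\tau{C_n}(e\cdot s)\,\psi_i,$$

*uniformly in $i$ and $e$.*

*Proof.* We show that the array represented by $T_0$ differs from $\delta$ by a negligible array. Write $e_b=e\cdot u_b$ and $c_b=u_i\cdot u_b$.

*Pairs containing $i$.* By (7),

$$\delta_{ib}=\tau^2e_b\sum_q\frac{\gamma_{q+1}^2}{q!}(\tau^2c_b)^q,\qquad \mathbb E[T_0y_iy_b]=\tau^2e_b\sum_q\frac{\gamma_{q+1}}{q!}(\tau c_b)^q\,\frac{\mathbb E[\psi yH_q(\xi)]}{C_n}.$$

Only even $q$ contribute, and the terms with $q<n$ agree by (8). By Cauchy–Schwarz, the $q$th term of either expression is $O((q+1)\mu^{q+1})$. Let $q_0$ be the least even integer with $q_0\ge n$. The differences have squared sum $O(K\mu^{2q_0+2})$. This tends to zero because $q_0+1\ge\kappa_{n+1}>\kappa$, so Lemma 2 applies.

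*Other pairs.* If $a,b\ne i$, then $\delta_{ab}=0$, and we may replace $T_0$ by $\mathbb E[T_0\mid s]$. By (8), this is a bounded multiple of ${:}(e\cdot s)\xi_i^{2n+1}{:}$ plus chaos components of order at least $2n+4$. The canonical correlations between $(e\cdot s,\xi_i)$ and $(x_a,x_b)$ are $O(\mu)$. Hence, for a bounded $c$ independent of $a$ and $b$,

$$\mathbb E[T_0y_ay_b]=c\,(e_a\partial+e_b\partial')(c_a\partial+c_b\partial')^{2n+1}\,\Xi_{ab}+O(\mu^{2n+4}).\tag{11}$$

If $n$ is even, then $\kappa<n+1$. The entries (11) have squared sum $O(K^2\mu^{4n+4})=o(1)$, and Lemma 2 finishes the proof.

*The half step.* Suppose $n$ is odd, so that $\kappa<n+\frac32$. By Lemma 2, arrays with entries $O(\mu^{2n+3})$ are negligible. By (10), up to such an array, (11) is a bounded linear combination of finitely many arrays

$$Q_1(a)Q_2(b)+Q_1(b)Q_2(a)\qquad(a,b\ne i),\tag{12}$$

extended by zero to pairs containing $i$. Here $Q_1(a)$ and $Q_2(a)$ are monomials in $(e_a,c_a)$, with odd degrees that sum to $2n+2$. Since $n+1$ is even, these degrees differ. We may thus assume $p=\deg Q_1\le n$ and $\deg Q_2\ge n+2$.

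We prove by induction on $p$ that (12) is negligible. Put

$$T_1=\sum_{l\ne i}Q_2(l)\;{:}Q_1(e\cdot s,\xi_i)\,x_l^N{:}\,.$$

The matching formula gives $\mathbb ET_1^2=O(K\mu^{2n+4}+K^2\mu^N)=o(1)$. Now evaluate $\mathbb E[T_1y_ay_b]$ by (9).

The terms with $l\notin\{a,b\}$ contribute $O(K\mu^N)$ to each entry, with squared sum $o(1)$. On a pair containing $i$, the remaining term is $O(\mu^{n+2})$. These entries also have squared sum $o(1)$.

For $a,b\ne i$, the term $l=b$ is

$$\tau^pQ_2(b)\,Q_1(e_a\partial+e_b\partial',\,c_a\partial+c_b\partial')\,(\rho_{ab}\partial+\partial')^N\,\Xi_{ab}.$$

Add the term $l=a$ and apply (10). The result is $\tau^p\gamma_p\gamma_N$ times (12), plus bounded multiples of arrays (12) with smaller odd $p$, plus $O(\mu^{2n+3})$. No smaller $p$ occurs when $p=1$. Since $\tau^p\gamma_p\gamma_N$ is bounded away from zero, the induction is complete. ∎

### C. Proof of Theorem 1

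*Information in one element.* Let $e$ be a unit vector orthogonal to $u_k$ and $ju_k$, with $|e\cdot u_b|\le\mu$ for all channels $b$. The vector $je$ has the same properties. Apply Lemma 3 to $(k,e)$ and to $(k',je)$. The two leading variables are independent, and each has variance $\tau^2/C_n$. Since $\beta-1=\beta\tau^2$, the matrix $\dot A$ whose only nonzero row is $e^H$ in position $k$ satisfies

$$\mathcal I(\dot A)\le\frac{2+o(1)}{\beta C_n}.\tag{13}$$

For $t=1$, let $E_k=\{u_k,ju_k\}^\perp$. For $t=2$, intersect this space with $\{(j\vartheta_mu_{km})_m:\vartheta\in\mathbb R^M\}$. In both cases $E_k$ has real dimension $d_t=(2M-2)/t$. Let $\Pi$ be the real orthogonal projection onto the matrices whose $k$th row lies in $E_k^H$ for every $k$. These matrices are tangent to $\mathcal A_t$.

In each block, take the unit vectors along $u_{km}$ and $ju_{km}$. Projection onto $E_k$ either annihilates such a vector or changes it by $O(M^{-1/2})$. Every nonzero projection therefore satisfies the hypothesis of (13) after normalization. Summing over these orthonormal bases bounds the trace of the quadratic form $\mathcal I\circ\Pi$ by $(2+o(1))Kd_t/(\beta C_n)$.

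For each coordinate vector $e$, put $\dot A_e=\Pi(ve^H)$. The real quadratic form $v\mapsto\sum_e\mathcal I(\dot A_e)$ is invariant under $v\mapsto jv$, so it is Hermitian. Since $\mathbb Evv^H=I$, its mean is the trace just bounded. Thus

$$\mathbb E_v\sum_e\mathcal I(\dot A_e)\le\frac{(2+o(1))Kd_t}{\beta C_n},\qquad \sum_e\|\dot A_e\|_F^2=Kd_t .\tag{14}$$

*Sensitivity.* Let $P$ project onto the column space of $A$, and let $\mathcal G=\{\|Pv\|^2\le\sqrt{KM}\}$. Markov's inequality gives $\mathbb P(\mathcal G)\to1$. Put $U=A(A^HA)^{-1/2}$ and $\lambda=\lambda_{\min}(A^HA)$. Assumptions 2 and 3 give $\lambda\gtrsim\beta K/M\to\infty$.

We have $\|A^HR^{-1}\|\le\lambda^{-1/2}$ and $\|R^{-1/2}A-U\|=o(1)$. On $\mathcal G$ we also have $\|R^{-1}v-v\|=o(\sqrt K)$ and $\|P_v^\perp U-U\|=o(1)$. Substitution in (5) gives

$$\mathcal S\dot A=K^{-1/2}U\dot A^Hv+o(\|\dot A\|_F).$$

Since $e\cdot\dot A_e^Hv=\|\dot A_e\|_F^2\le K$, it follows that on $\mathcal G$

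$$\sum_e(Ue)\cdot\mathcal S\dot A_e=(1+o(1))\sqrt K\,d_t .$$

Let $F$ be the minimizer in Lemma 1. By Cauchy–Schwarz, each summand is at most $\big(\operatorname{Var}(Ue\cdot F)\,\mathcal I(\dot A_e)\big)^{1/2}$. The vectors $Ue$ are orthonormal over the reals, so

$$(1-o(1))Kd_t^2\le\mathcal R_t\sum_e\mathcal I(\dot A_e)\qquad\text{on }\mathcal G .$$

Together with (14), this yields

$$\mathbb E_v\Big[\frac{\mathbf 1_{\mathcal G}}{\mathcal R_t}\Big]\le\frac{(1+o(1))\,t}{C_n\beta M}.\tag{15}$$

Finally, $\mathbb E_v\mathcal R_t\cdot\mathbb E_v[\mathbf 1_{\mathcal G}/\mathcal R_t]\ge\mathbb P(\mathcal G)^2$, which proves Theorem 1. ∎

## Appendix D: Attaining the Bound

Now $V$ has independent uniform phases. We use the matrix Chernoff bound [13] in the following form. Take $\asymp K$ independent copies of an isotropic vector whose dimension and squared norm are $O(M)$. For $0<\epsilon<1$, their sample second moment is within $\epsilon$ of $I$ in operator norm, except with probability $O(M)e^{-c\epsilon^2K/M}$.

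This bound and Hoeffding's inequality show that Assumptions 3 and 4 hold with probability tending to one.

### A. Beams

Write $\sqrt{1-x^2}=\sum_{d\ge0}\eta_dx^{2d}$, where $\eta_0=1$, $\eta_d<0$ for $d\ge1$, and $\sum_d|\eta_d|=2$. On the Hilbert direct sum of the even tensor powers of $\mathbb R^{2M}$, define

$$\varphi(u)=\big(|\eta_d|^{1/2}(\tau u)^{\otimes2d}\big)_{d\ge0},\qquad [X,X']=X_0X_0'-\sum_{d\ge1}\langle X_d,X_d'\rangle .$$

For unit vectors, $\|\varphi(u)\|^2\le2$ and $[\varphi(u),\varphi(u')]=\sqrt{1-\tau^4(u\cdot u')^2}$.

Put $\mathsf Y_a=y_a\varphi(u_a)$. A *beam* is a real linear combination $\sum_a\alpha_a\mathsf Y_a$, and its *moment* is $\sum_a\alpha_au_a$. The bracket of two beams is a pair statistic. The square root cancels the derivative of the arcsine, so its response is exactly

$$\gamma_1^2\tau^2\Big[\Big(\sum_a\alpha_ah_a\Big)\cdot\Big(\sum_b\alpha_b'u_b\Big)+\Big(\sum_a\alpha_au_a\Big)\cdot\Big(\sum_b\alpha_b'h_b\Big)\Big].\tag{16}$$

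In particular, the bracket of two beams with zero moment has zero response.

For a symmetric tensor $\mathsf T$ of odd order $p$, let $\mathsf J_p(\mathsf T)$ have $d$th component

$$\tau^p|\eta_d|^{1/2}\frac{\gamma_{p-2d}}{(p-2d)!}\,\big\langle\mathsf T,\ {:}s^{\otimes(p-2d)}{:}\big\rangle\qquad(2d<p),\tag{17}$$

where $p-2d$ indices are contracted. Its other components are zero. By (7), a channel with vector $u$ and output $y$ satisfies

$$\mathbb E[y\varphi(u)\mid s,u]=\sum_{p\text{ odd}}\mathsf J_p(u^{\otimes p}).$$

Different orders $p$ are orthogonal in $L^2$. Moreover $\|\mathsf J_p(\mathsf T)\|_{L^2}^2=w_p\|\mathsf T\|^2$, with constants satisfying $\sum_pw_p\le2$. For fixed $p$, Gaussian hypercontractivity [12] gives $\|\mathsf J_p(\mathsf T)\|_{L^6}=O(\|\mathsf T\|)$.

### B. Polynomial Weights

Let $u$ and $y$ be the vector and output of a fresh random channel. Put $\Lambda=\mathbb Euu^T$, a real diagonal matrix with entries $r_m^2/2$. Obtain $\mathsf T^\circ$ from $\mathsf T$ by zeroing every entry that has two indices in the same block. Define

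$$\alpha_{\mathsf T}(u)=\frac1{p!}\big\langle\mathsf T^\circ,(\Lambda^{-1}u)^{\otimes p}\big\rangle,\qquad \mathsf B(\mathsf T)=\mathbb E[\alpha_{\mathsf T}(u)\,y\,\varphi(u)\mid s].$$

**Lemma 4.** *For fixed odd $p$,*

$$\mathbb E\alpha_{\mathsf T}^2=O(M^p)\|\mathsf T\|^2,\qquad \|\mathsf B(\mathsf T)-\mathsf J_p(\mathsf T^\circ)\|_{L^4}=O(M^{-1/2})\|\mathsf T\| .$$

*If $p\ge3$, then also $\mathbb E[\alpha_{\mathsf T}(u)u]=0$.*

*Proof.* Take $\|\mathsf T\|=1$ and put $\mathsf T_q=\mathbb E[\alpha_{\mathsf T}(u)u^{\otimes q}]$, so that $\mathsf B(\mathsf T)=\sum_{q\text{ odd}}\mathsf J_q(\mathsf T_q)$. The blocks of $u$ are independent and centered. This gives the bound on $\mathbb E\alpha_{\mathsf T}^2$, as well as $\mathsf T_q=0$ for $q<p$ and $\mathsf T_p=\mathsf T^\circ$.

For $q>p$ and an independent copy $u'$ of $u$,

$$\|\mathsf T_q\|^2=\mathbb E[\alpha_{\mathsf T}(u)\alpha_{\mathsf T}(u')(u\cdot u')^q].$$

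The kernel $(u\cdot u')^q$ is a convolution kernel on the torus of phases. The function $\alpha_{\mathsf T}$ is a combination of characters with frequency $\pm1$ on a set $\mathcal B$ of $p$ blocks and frequency zero elsewhere. Put $\varrho=\sum_mr_m^2\cos\vartheta_m$, with independent uniform $\vartheta_m$. Integrating by parts in each phase shows that the eigenvalue of such a character is

$$\mathbb E\Big[\varrho^q\prod_{m\in\mathcal B}\cos\vartheta_m\Big]=\frac{q!}{(q-p)!}\,\mathbb E\Big[\varrho^{q-p}\prod_{m\in\mathcal B}r_m^2\sin^2\vartheta_m\Big].$$

For fixed $k$, we have $\mathbb E|\varrho|^k=O(M^{-k/2})$. Hence $\|\mathsf T_q\|=O(M^{-1/2})$ for each fixed $q\ge p+2$. This controls all terms with $p<q<q_1=8p+8$ in $L^6$.

For $q\ge q_1$, the eigenvalues are at most $\mathbb E|\varrho|^{q_1}$ in modulus, since $|\varrho|\le1$. The remaining tail therefore has $L^2$ norm $O(M^{p/2-q_1/4})$. Its $L^6$ norm is $O(M^{p/2})$, because $\|\mathsf B(\mathsf T)\|\le\sqrt2\,\mathbb E|\alpha_{\mathsf T}|$ pointwise. The inequality $\|X\|_{L^4}\le\|X\|_{L^2}^{1/4}\|X\|_{L^6}^{3/4}$ bounds its $L^4$ norm by $O(M^{-1/2})$. ∎

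Split the elements into four groups of nearly equal size. Averages over a group run over its in-phase channels. For a group $G$, put $\widehat\Lambda=\operatorname{avg}_{a\in G}u_au_a^T$. Call $G$ *good* if

$$\|\Lambda^{-1/2}\widehat\Lambda\Lambda^{-1/2}-I\|\le(M/K)^{1/4}.$$

All four groups are good with probability tending to one. For good $G$, define

$$\mathsf L_G(\theta)=\operatorname{avg}_{a\in G}\,(\theta^T\widehat\Lambda^{-1}u_a)\,\mathsf Y_a,$$

a beam with moment exactly $\theta$. Otherwise put $\mathsf L_G=0$.

**Lemma 5.** *For every unit vector $\theta$, $\mathbb E[\|\mathsf L_G(\theta)\|^4\mid V]=O(1)$. With the expectation also taken over $V$, $\|\mathsf L_G(\theta)-\mathsf J_1(\theta)\|_{L^4}=o(1)$, uniformly over deterministic unit vectors $\theta$.*

*Proof.* We use the following case of [14, Theorem 1(i)]. If jointly Gaussian standard variables $x_a$ have covariance at most $qI$, then $\mathbb E\prod_af_a(x_a)\le\prod_a\|f_a(x_a)\|_{L^q}$ for nonnegative $f_a$.

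In a good group we may take $q=O(K/M)$. It follows that

$$\mathbb E\big[e^{\sum_a\alpha_ay_a}\mid V\big]\le\prod_a\cosh(q\alpha_a)^{1/q}\le e^{q\|\alpha\|^2/2}.$$

Apply the resulting fourth-moment bound to each coordinate of a beam, and sum by Minkowski's inequality. This gives

$$\mathbb E\Big[\big\|\textstyle\sum_{a\in G}\alpha_a\mathsf Y_a\big\|^4\ \Big|\ V\Big]^{1/4}=O(\sqrt{K/M})\,\|\alpha\| .\tag{18}$$

The weights of $\mathsf L_G(\theta)$ have norm $O(\sqrt{M/K})$, which proves the first claim.

On the good event, (18) also shows that replacing $\widehat\Lambda$ by $\Lambda$ changes the beam by $o(1)$ in $L^4$. Given $s$, the new beam is an average of independent terms with mean $\mathsf B(\theta)$. By Khintchine's inequality each term has $L^4$ norm $O(\sqrt M)$, so the average fluctuates by $O(\sqrt{M/K})$ in $L^4$. Lemma 4 completes the estimate on the good event. Off that event the error is $\mathsf J_1(\theta)$, which is independent of $V$ and contributes $o(1)$. ∎

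### C. Estimating One Channel

Write $X\approx X'$ if $\|X-X'\|_{L^2}=o(1)$ uniformly in the indices, with the expectation over both $V$ and the snapshot.

**Lemma 6.** *For every channel $i$ and coordinate vector $e$, there is a pair statistic*

$$F_{i,e}\approx(e\cdot s)(\psi_i+c\,\xi_i)$$

*whose response is $\tau(h_i+Bu_i)\cdot e$ whenever all four groups are good. The bounded constant $c$ and the real-linear map $B=B(\dot A)$ do not depend on $i$ or $e$.*

*Proof.* Fix one group $G_1$ for all $i$ and $e$. By (16), the statistic $[\mathsf Y_i,\mathsf L_{G_1}(e)]/(\gamma_1^2\tau)$ has the required response. By Lemma 5 it is $\approx(e\cdot s)y_i/\gamma_1$. We now add statistics of zero response.

Let $G,G',G''$ be the groups that do not contain the element of channel $i$. Put $\mathsf W_a=\mathsf Y_a-\mathsf L_G(u_a)$. When $G$ is good, these beams have zero moment, so all their brackets have zero response. By Lemma 5, their fourth moments given $V$ are bounded.

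Conditional means and variances below are taken given $s$ and the phases and noises outside $G'\cup G''$. Variance bounds refer to the expectation of the conditional variance. We write $\odot$ for the symmetrized tensor product and $u^p$ for $u^{\otimes p}$.

Every tensor that enters a conditional mean is a product of copies of $u_i$ and at most two coordinate vectors from different blocks. Passing from $\mathsf T$ to $\mathsf T^\circ$ changes such a tensor by $O(M^{-1/2})$. So does orthonormalizing its distinct factors. Up to $\approx$, we may therefore evaluate (17) as if those factors were orthonormal.

*Terms in $yf$.* For odd $p$ with $3\le p\le n$, take $\mathsf T=e\odot u_i^{p-1}$ and consider

$$\operatorname{avg}_{a\in G'}\ \alpha_{\mathsf T}(u_a)\,[\mathsf W_i,\mathsf W_a].$$

Its conditional variance is $O(M^p/K)=o(1)$. Since $\mathbb E[\alpha_{\mathsf T}(u)u]=0$ and $\mathsf L_G$ is linear, its conditional mean is

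$$[\mathsf W_i,\mathsf B(\mathsf T)]\approx[\mathsf Y_i-\mathsf J_1(u_i),\mathsf J_p(\mathsf T)]\approx(e\cdot s)\big(y_if_p(\xi_i)-g_p(\xi_i)\big).$$

By (17), $g_p$ is a multiple of $\xi H_{p-1}(\xi)$, and

$$f_p=\frac{\tau^p}p\sum_{2d<p}\eta_d\,\tau^{2d}\,\frac{\gamma_{p-2d}}{(p-1-2d)!}\,H_{p-1-2d}.$$

This polynomial is even and has degree exactly $p-1$. By (7),

$$\Theta f_p=\frac{\tau^{2p-1}}p\sum_{2d<p}\eta_d\,\frac{\gamma_{p-2d}^2}{(p-1-2d)!}=0,$$

because the sum is the coefficient of $x^{p-1}$ in $\sqrt{1-x^2}\cdot\frac{2/\pi}{\sqrt{1-x^2}}$. The $f_p$ thus span the even polynomials of degree less than $n$ in the kernel of $\Theta$.

*Terms in $g$.* For $2\le p\le n$, consider

$$\operatorname{avg}_{a\in G',\,b\in G''}\ \omega(u_a,u_b)\,[\mathsf W_a,\mathsf W_b],\tag{19}$$

where

$$\omega(u,u')=\begin{cases}\alpha_{e\odot u_i^{p-1}}(u)\ \alpha_{u_i^p}(u'),&p\text{ odd},\\[2pt] \operatorname{avg}_{e'}\ \alpha_{e'\odot e\odot u_i^{p-1}}(u)\ \alpha_{e'\odot u_i^p}(u'),&p\text{ even}.\end{cases}$$

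Here $e'$ ranges over the $2M-2$ coordinate vectors outside the block of $e$.

In both cases $\omega(u,\cdot)=\alpha_{\mathsf T'(u)}$ for a tensor with $\mathbb E\|\mathsf T'(u)\|^2=O(M^p)$. For odd $p$ this is Lemma 4. For even $p$, orthogonality of the $e'$ gives

$$\mathbb E\|\mathsf T'(u)\|^2\le(2M-2)^{-2}\sum_{e'}O(M^{p+1})=O(M^p).$$

The same holds with the two arguments of $\omega$ exchanged. By Lemma 4 again, $\mathbb E\omega^2$ is $O(M^{2p})$ for odd $p$ and $O(M^{2p+1})$ for even $p$.

Each summand of (19) therefore has second moment $O(M^{2\kappa_p})$. Averaging out channel $b$ leaves $[\mathsf W_a,\mathsf B(\mathsf T'(u_a))]$, whose second moment is $O(M^p)$ by Lemma 4. Averaging out channel $a$ gives the same bound. Summands with no common index are conditionally independent. The conditional variance of (19) is thus

$$O\big(M^{2\kappa_p}/K^2+M^p/K\big)=o(1).$$

For odd $p$, the conditional mean is $\approx[\mathsf J_p(e\odot u_i^{p-1}),\mathsf J_p(u_i^p)]$. For even $p$, it is

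$$\approx\operatorname{avg}_{e'}\,[\mathsf J_{p+1}(e'\odot e\odot u_i^{p-1}),\ \mathsf J_{p+1}(e'\odot u_i^p)].$$

In the even case, each term depends on $e'$ only through a possible factor $(e'\cdot s)^2$, and the average of that factor tends to one in $L^4$. In both cases the component $d=0$ gives a nonzero multiple of $(e\cdot s)H_{p-1}(\xi_i)H_p(\xi_i)$. The components $d\ge1$ give $e\cdot s$ times odd polynomials of lower degree.

Hence (19) is $\approx(e\cdot s)\,\tilde g_p(\xi_i)$, where $\tilde g_p$ is odd and has degree exactly $2p-1$. Together with $\xi$, these polynomials span the odd polynomials of degree less than $2n$.

All these polynomials depend only on $\tau$. Their coefficients are bounded, and the leading coefficients of $f_p$ and $\tilde g_p$ are bounded away from zero. Since $\Theta(1/\gamma_1)=1$, a bounded linear combination turns $y/\gamma_1$ into $\psi+c\xi$. ∎

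### D. Assembling the Beamformer

Let $F_i=\sum_eF_{i,e}\,e$, and let $\widehat X$ be the matrix with $k$th row $\frac{\sqrt\beta}2(F_k-jF_{k'})^H$. The map $B'=\frac12(B-jBj)$ is complex-linear, and by Lemma 6 the response of $\widehat X$ is $\dot A+AB'^H$.

Define $\boldsymbol\psi\in\mathbb C^K$ by $\boldsymbol\psi_k=\psi_k+j\psi_{k'}$. Since $\xi_k+j\xi_{k'}=u_k^Hs$,

$$\widehat X=\frac{\sqrt\beta}2\Big(\boldsymbol\psi+\frac{c\,As}{\sqrt{\beta-1}}\Big)s^H+\mathcal E,\qquad \mathbb E\|\mathcal E\|_F^2=o(\beta KM).$$

By Markov's inequality, the same error bound holds conditionally on $V$, on an event of probability tending to one. Fix such a $V$ for which all groups are good and Assumptions 3 and 4 hold.

*Equal-power family.* The statistic $\widehat X_1=(I-P)\widehat X$ has response $(I-P)\dot A$. The projection removes the term containing $As$. Also $\mathbb E[\psi_a^2\|s\|^2]=2MC_n+O(1)$. Thus, for $t=1$,

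$$\mathbb E\|\widehat X_t\|_F^2\le(1+o(1))\,\frac{C_n}t\,\beta KM .\tag{20}$$

*Phase-only family.* Let $\mathcal V_m=\{(\vartheta_kV_{km})_k:\vartheta\in\mathbb R^K\}$, and let $\mathcal N_m=\mathcal V_m\cap\ker P$. There is a real orthogonal decomposition

$$\mathbb C^K=j\mathcal V_m\oplus\mathcal N_m\oplus\mathcal N_m',\qquad \dim_{\mathbb R}\mathcal N_m'\le2M .$$

Column $m$ of a tangent vector $\dot A$ lies in $j\mathcal V_m$, so column $m$ of $(I-P)\dot A$ is orthogonal to $\mathcal N_m$. Define $\widehat X_2$ by removing the $\mathcal N_m$ component from column $m$ of $\widehat X_1$, for every $m$. The response is unchanged.

The combined projection has range inside $j\mathcal V_m\oplus\mathcal N_m'$. It therefore suffices to bound the energy of $\bar s_m\boldsymbol\psi$ in these two spaces, where $s_m$ is the $m$th complex coordinate of $s$.

Inside $\boldsymbol\psi$, replace $s_m$ by an independent copy. Each $\xi_a$ changes by $O(M^{-1/2})$ in every fixed $L^p$ norm, and each sign changes with probability $O(M^{-1/2})$. So each entry of $\boldsymbol\psi$ changes by $o(1)$ in $L^4$.

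The factor $\bar s_m$ is now circular and independent of $\boldsymbol\psi$. Exactly half of the expected energy therefore lies in $j\mathcal V_m$. By (8), the matrix $\Psi=\mathbb E\boldsymbol\psi\boldsymbol\psi^H$ has bounded diagonal and off-diagonal entries $O(\mu^3)$. The complex span of $\mathcal N_m'$ has dimension at most $2M$, so the energy in it is at most

$$2\sqrt{2M}\,\|\Psi\|_F=O\big(\sqrt{MK}+\sqrt M\,K\mu^3\big)=o(K).$$

This proves (20) for $t=2$.

### E. Proof of Theorem 2

The pair statistic

$$\widehat\Delta_t=P\widehat\Delta P+\widehat X_tA^H+A\widehat X_t^H$$

has response $\dot R$. Substituting it for $\dot R$ in (5) gives a statistic admissible in Lemma 1. Moreover,

$$\|R^{-1/2}\widehat\Delta_tR^{-1}\|_F\le\lambda^{-3/2}\|\widehat\Delta\|_F+(1+\lambda^{-1/2})\|\widehat X_t\|_F .$$

The square of the first term is $O(M^3/(\beta K))=o(\beta KM)$.

Let $v$ be obtained from $v_0$ by multiplying its entries by independent uniform signs. Then $\|v\|^2=K$ and $\mathbb Evv^H=I$. On $\mathcal G$ we have $v^HR^{-1}v=(1+o(1))K$. Lemma 1 and (20) now give

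$$\mathbb E_v[\mathbf 1_{\mathcal G}\,\mathcal R_t]\le(1+o(1))\,\frac{C_n}t\,\beta M .\tag{21}$$

Put $Z=t\,\mathcal R_t(A,v)/(C_n\beta M)$. By (15) and (21),

$$\mathbb E_v\big[\mathbf 1_{\mathcal G}\,(Z+Z^{-1}-2)\big]\le o(1).$$

Since $Z+Z^{-1}-2=(Z-1)^2/Z$, we conclude that $Z\to1$ in probability over $V$ and the signs.

Flipping the sign of an element in both $A$ and $v$ leaves $\mathcal R_t$ unchanged, and the law of $V$ is invariant under such flips. Hence $\mathcal R_t(A,v)$ and $\mathcal R_t(A,v_0)$ have the same distribution. This proves (4). ∎
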